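\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Inference-Based Quantum Sensing\\ under Arbitrary Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating a quantum sensor means learning its response $\RC(\theta)$ to a
parameter $\theta$. Huerta Alderete \textit{et al.} showed that the response of an
$n$-qubit sensor can be inferred to uniform error $\delta$ from $2n+1$ parameter
values and $O(n\log^3 n/\delta^2)$ shots in total. We determine the optimal value of
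both resources, including the leading constants, for every fixed noise channel that
acts independently after each of the $n$ interactions. They are governed by one
bandwidth $K\le n$, computed from the diamond norm of a single interaction at
imaginary $\theta$. As $n\to\infty$ and $\delta\to0$ at any relative rate,
$(2+o(1))K$ parameter values and $(4+o(1))K\ln K/\delta^2$ shots are sufficient and,
in the worst case over sensors, necessary. Adaptive calibration does not help.
Without noise, $K=n$. For every noise that forbids Heisenberg scaling,
$K\sim\sqrt{2Fn\ln(1/\delta)}$ when $\ln(1/\delta)=o(n)$, where $F$ is the asymptotic
quantum Fisher information per interaction. Such noise thus lowers the cost of
inference almost quadratically in $n$, whatever the probe, controls and measurement.
\end{abstract}

\textit{Introduction.} A Quantum Sensing (QS) experiment converts measurement
outcomes into an estimate of a parameter $\theta$. The conversion needs the mean
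outcome as a function of $\theta$, called the response $\RC(\theta)$. On real
hardware the probe and the measurement are only partly known, so the response has to
be learned from data.

Huerta Alderete \textit{et al.}~\cite{source} gave a general method for this task.
If the generator is a sum of $n$ commuting involutions, then $\RC$ is a trigonometric
polynomial of degree at most $n$, and $2n+1$ values determine it. They proved that
$O(\log^3 n/\delta^2)$ shots at each value suffice for uniform error $\delta$. (They
state this count with an $\Omega$, but their argument establishes sufficiency.) Ijaz
\textit{et al.}~\cite{ijaz} used the same $2n+1$ values to compare inference with
error mitigation in noisy sensors.

Related questions have been studied in two other areas. In regression, uniform error
bounds for polynomial fits to noisy data appear in Refs.~\cite{matsuda,beyond}, and
rate-optimal bounds for Boolean polynomials, valid against adaptive learners, in
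Ref.~\cite{boolean}. Standard concentration arguments of this kind already reduce
$\log^3n$ to $\log n$, but they leave the factor $n$ untouched. For parametrized
circuits, the effect of noise on Fourier coefficients is examined in
Refs.~\cite{fontana,franz}. To our knowledge, no earlier work determines how many
frequencies survive a given noise when entanglement, feedback and error correction
are unrestricted, or what it costs to learn them.

Here we answer both questions. We define a bandwidth $K$ from a single noisy
interaction. We show that every response is close to a trigonometric polynomial of
degree $K$, and that every small polynomial of slightly lower degree is a response.
We then give a linear inference scheme and prove that its numbers of parameter values
and of shots are optimal up to a factor $1+o(1)$. Finally, we relate $K$ to the
quantum Fisher information and work out a magnetometry example. All proofs are in the
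Supplemental Material (SM).

\medskip
\textit{Results.} Let $h$ be a Hermitian operator on a finite-dimensional space with
$h^2=1$, and let $\NC$ be any channel. One interaction with the field is
\begin{equation}\label{eq:channel}
 \Lambda_\theta(X)=\NC\big(e^{-i\theta h/2}Xe^{i\theta h/2}\big).
\end{equation}
We assume only that $\Lambda_\theta$ is not constant in $\theta$. An \emph{$n$-use
sensor} is a quantum circuit that calls $\Lambda_\theta$ at most $n$ times and returns
an outcome in $[-1,1]$. It may use any $\theta$-independent states, ancillas,
channels, measurements and classical randomness. Its response $\RC(\theta)$ is its mean
outcome, and a \emph{shot} is one run at a chosen $\theta$. The experimenter knows $n$
and $\Lambda$, and nothing else about the circuit.

Any further $\theta$-independent noise counts as part of the circuit, so $\NC$ need
only describe noise that is known to be present. The choice $\NC=\id$, $h=Z$ contains
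the schemes of Ref.~\cite{source} with generator $\sum_{j=1}^nh_j$. Indeed, one
implements $e^{-i\theta h_j/2}$ by computing the eigenvalue of $h_j$ into an ancilla,
rotating the ancilla, and uncomputing.

Equation~\eqref{eq:channel} also defines a linear map for complex $\theta$. We set
\begin{equation}\label{eq:K}
 \nu(y)=\|\Lambda_{iy}\|_\diamond,\qquad
 K=K(n,\delta)=\inf_{y>0}\frac{n\ln\nu(y)+\ln(1/\delta)}{y}\qquad(0<\delta<1).
\end{equation}
One always has $K\le n$. For $\NC=\id$ one has $\nu(y)=e^{|y|}$ and $K=n$. Our first
theorem identifies $K$ as the effective degree of the response.

\begin{theorem}\label{th:band}
\textup{(a)} For every integer $d\ge0$, the response of every $n$-use sensor is within
uniform distance $3\inf_{y>0}\nu(y)^ne^{-(d+1)y}$ of a real trigonometric polynomial of
degree at most $d$. For $d=\lfloor K(n,\delta)\rfloor$ this distance is at most
$3\delta$.

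\textup{(b)} For every $\eps\in(0,1/4)$ there are $n_0$ and $\delta_0>0$, depending
only on $\eps$ and $\Lambda$, such that the following holds for $n\ge n_0$ and
$\delta\le\delta_0$. Every real trigonometric polynomial $p$ of degree at most
$(1-2\eps)K$ with $\|p\|_\infty\le\delta^{1-\eps/2}$ is exactly the response of an
$n$-use sensor with outcomes $\pm1$.
\end{theorem}

At $d=n$ the distance in (a) is zero, which recovers Theorem~1 of Ref.~\cite{source}.
The amplitude allowed in (b) is much larger than $\delta$, so the polynomials in (b)
cannot be neglected at accuracy $\delta$. Noiseless sequential circuits are known to
realize all trigonometric polynomials of degree $n$ bounded by one~\cite{yu,gqsp}.
Part (b) is an asymptotic counterpart of that fact for every noise channel.

We now turn to inference. Given integers $d,b\ge0$, put $M=2(d+b)+1$ and
$\theta_k=2\pi(k-1)/M$. Let $\overline{\RC}(\theta_k)$ be the average of $N$ shots at
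$\theta_k$. We use the interpolant of de la Vall\'ee Poussin type~\cite{zygmund}
\begin{equation}\label{eq:est}
 \widetilde{\RC}(\theta)=\sum_{k=1}^M\overline{\RC}(\theta_k)\,\varphi(\theta-\theta_k),
 \qquad
 \varphi(\theta)=\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\cdot
 \frac{\sin((2b+1)\theta/2)}{(2b+1)\sin(\theta/2)} .
\end{equation}
The second factor of $\varphi$ limits the effect of the discarded frequencies.

\begin{theorem}\label{th:upper}
Let $n\ge1$, $\eps\in(0,1/2]$ and $\delta,a\in(0,1)$. Take
$d=\lfloor K(n,\eps^2\delta/6)\rfloor$, $b=\lceil\eps d\rceil$ and
\[
 N\ge\frac{2}{(1-\eps)^4\delta^2}\,\ln\frac{8M}{\eps a}.
\]
Then, for every $n$-use sensor, $\|\widetilde{\RC}-\RC\|_\infty\le\delta$ with
probability at least $1-a$. The same holds with $d=n$ and $b=0$, which is the
interpolant of Ref.~\cite{source}.
\end{theorem}

Our main result is that this scheme is asymptotically optimal. An \emph{inference
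protocol} chooses the parameter of each shot, possibly at random and using all earlier
outcomes, and then outputs an arbitrary function $\widetilde{\RC}$. It succeeds if
$\|\widetilde{\RC}-\RC\|_\infty\le\delta$. Let $T^*$ be the smallest total shot budget
with which some protocol succeeds with probability at least $2/3$ on every $n$-use
sensor. Let $M^*$ be the smallest number of \emph{exact} values of $\RC$ from which
some deterministic, possibly adaptive, rule always succeeds.

\begin{theorem}\label{th:main}
Fix $\Lambda$, and let $n\to\infty$ and $\delta\to0$ at any relative rate. Then
\begin{equation}\label{eq:main}
 M^*=(2+o(1))\,K,\qquad T^*=(4+o(1))\,\frac{K\ln K}{\delta^2}.
\end{equation}
The nonadaptive scheme~\eqref{eq:est} attains both values at once. For fixed
$\zeta>0$, every protocol with at most $(4-\zeta)K\ln K/\delta^2$ shots has worst-case
success probability $o(1)$.

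The same statements hold with $K=n$ for the narrower class of Ref.~\cite{source}, in
which an $n$-qubit probe without ancillas is rotated once by $\sum_jZ_j$, sent through
an arbitrary channel, and measured.
\end{theorem}

In the original setting the cost of inference is therefore
$(4+o(1))\,n\ln n/\delta^2$ shots. Since the limit is joint, Theorem~\ref{th:main} also
gives $T^*=\Theta(K\ln K/\delta^2)$ at every sufficiently small fixed $\delta$.

To see what noise changes, write $\NC(X)=\Tr_E[VXV^\dagger]$ with $V$ an isometry. With
$B$ ranging over Hermitian operators on the environment $E$, define
\begin{equation}\label{eq:kF}
 \kappa=\min_B\|h-V^\dagger BV\|,\qquad\text{and, if $\kappa=0$,}\qquad
 F=\min_{B:\,V^\dagger BV=h}\|BV-Vh\|^2 .
\end{equation}
Let $F_n$ be the largest quantum Fisher information of
$(\Lambda_\theta^{\otimes n}\otimes\id)(\rho)$ over states $\rho$. Building on
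Refs.~\cite{fujiwara,escher,elusive}, Zhou and Jiang~\cite[Theorems 2 and 3]{zhou}
proved that $F_n/n^2\to\kappa^2$ if $\kappa>0$, and $F_n/n\to F$ if $\kappa=0$. The
same two constants control the bandwidth.

\begin{corollary}\label{cor}
Let $n\to\infty$ and $\delta\to0$ with $\ln(1/\delta)=o(n)$. If $\kappa>0$, then
$K\sim\kappa n$. If $\kappa=0$, then $K\sim\sqrt{2Fn\ln(1/\delta)}$, and hence
\[
 M^*\sim\sqrt{8Fn\ln(1/\delta)},\qquad
 T^*\sim\frac{\sqrt{8Fn\ln(1/\delta)}\;\ln\!\big(n\ln(1/\delta)\big)}{\delta^2}.
\]
\end{corollary}

At a small fixed accuracy there are thus only two possible orders. Inference takes
$\Theta(n)$ parameter values and $\Theta(n\log n)$ shots if the noise permits
Heisenberg scaling. Otherwise it takes $\Theta(\sqrt n)$ values and
$\Theta(\sqrt n\log n)$ shots. For $h=Z$, the second case includes dephasing,
depolarizing, erasure and amplitude damping noise of any fixed nonzero strength.

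\medskip
\textit{Example.} Consider magnetometry with $h=Z$ and dephasing noise that multiplies
coherences by $\eta\in(0,1)$. In the SM we show that, for $y\ge0$,
\begin{equation}\label{eq:deph}
 \nu(y)^2=\begin{cases}
 \dfrac{1-\eta^2}{1-\eta^2\cosh^2y}&\text{if }\eta^2(1+e^{2y})\le2,\\[2ex]
 \eta^2e^{2y}&\text{otherwise.}\end{cases}
\end{equation}
Its expansion at small $y$ gives the familiar value $F=\eta^2/(1-\eta^2)$. For
$n=10^4$, $\eta=0.9$ and $\delta=10^{-2}$, Eq.~\eqref{eq:K} gives $K\approx627$. The
bandwidth reaches the full degree $n$ only when $\delta\le\eta^n$.

\medskip
\textit{Conclusions.} The cost of inference-based QS is fixed to leading order by the
single-use quantity $\|\Lambda_{iy}\|_\diamond$. Noise that rules out the Heisenberg
limit also suppresses all but about $\sqrt n$ frequencies of the response, and
calibration becomes correspondingly cheaper.

Our lower bounds are worst-case statements, and for $\NC\ne\id$ the hard sensors use
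noiseless ancillas and controls. The upper bounds hold for every subclass of sensors,
but a subclass may be cheaper to learn. We have not determined the leading constant at
fixed $\delta$, and we have not treated $\theta$-dependent noise.

\begin{thebibliography}{99}\small
\bibitem{source} C. Huerta Alderete, M. H. Gordon, F. Sauvage, A. Sone, A. T.
Sornborger, P. J. Coles, and M. Cerezo, Inference-based quantum sensing,
arXiv:2206.09919.
\bibitem{ijaz} A. Ijaz, C. Huerta Alderete, F. Sauvage, L. Cincio, M. Cerezo, and
M. L. Goh, More buck-per-shot: Why learning trumps mitigation in noisy quantum
sensing, arXiv:2410.00197.
\bibitem{matsuda} T. Matsuda and Y. Nakatsukasa, Polynomial approximation of noisy
functions, arXiv:2410.02317.
\bibitem{beyond} \textit{Beyond least squares: Uniform approximation and the hidden
cost of misspecification}, arXiv:2612.22499.
\bibitem{boolean} J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae, Tight
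$L_\infty$ sample complexity for low-degree and sparse Boolean polynomials,
arXiv:2606.17319.
\bibitem{fontana} E. Fontana, I. Rungger, R. Duncan, and C. C\^irstoiu, Spectral
analysis for noise diagnostics and filter-based digital error mitigation,
arXiv:2206.08811.
\bibitem{franz} M. Franz \textit{et al.}, Out of tune: Demystifying noise-effects on
quantum Fourier models, arXiv:2506.09527.
\bibitem{yu} Z. Yu, H. Yao, M. Li, and X. Wang, Power and limitations of single-qubit
native quantum neural networks, NeurIPS (2022).
\bibitem{gqsp} D. Motlagh and N. Wiebe, Generalized quantum signal processing, PRX
Quantum \textbf{5}, 020368 (2024).
\bibitem{zygmund} A. Zygmund, \textit{Trigonometric Series} (Cambridge University
Press, 2002), Chapters III and X.
\bibitem{fujiwara} A. Fujiwara and H. Imai, J. Phys. A \textbf{41}, 255304 (2008).
\bibitem{escher} B. M. Escher, R. L. de Matos Filho, and L. Davidovich, Nat. Phys.
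\textbf{7}, 406 (2011).
\bibitem{elusive} R. Demkowicz-Dobrza\'nski, J. Ko\l ody\'nski, and M. Gu\c{t}\u{a},
Nat. Commun. \textbf{3}, 1063 (2012).
\bibitem{zhou} S. Zhou and L. Jiang, Asymptotic theory of quantum channel estimation,
PRX Quantum \textbf{2}, 010343 (2021), arXiv:2003.10559.
\bibitem{watrous} J. Watrous, \textit{The Theory of Quantum Information} (Cambridge
University Press, 2018), Section 3.3.
\bibitem{akhiezer} N. I. Achieser, \textit{Theory of Approximation} (Ungar, 1956).
\bibitem{gill} O. E. Barndorff-Nielsen and R. D. Gill, J. Phys. A \textbf{33}, 4481
(2000).
\bibitem{korostelev} A. P. Korostelev, Theory Probab. Appl. \textbf{38}, 737 (1993).
\end{thebibliography}

\clearpage
\section*{Supplemental Material for ``Optimal Inference-Based Quantum Sensing under
Arbitrary Independent Noise''}

Section~\ref{s:frame} fixes notation and establishes the properties of $\nu$.
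Sections~\ref{s:band}, \ref{s:upper} and~\ref{s:main} prove Theorems~\ref{th:band},
\ref{th:upper} and~\ref{th:main}. Corollary~\ref{cor} is proved in
Section~\ref{s:cor}, and Eq.~\eqref{eq:deph} in Section~\ref{s:deph}.

\section{Framework}\label{s:frame}

We write $\psi=\ln\nu$ and $\ell=\ln(1/\delta)$. Constants may depend on $\Lambda$.
Unless stated otherwise, $o(1)$ refers to $\min(n,\ell)\to\infty$.

Let $\TC_L$ be the space of complex trigonometric polynomials
$p=\sum_{|s|\le L}p_se^{-is\theta}$. Convolutions and $L^1$ norms use the measure
$d\theta/2\pi$. Bernstein's inequality states that $\|p'\|\le L\|p\|$ on $\TC_L$, in
both $L^1$ and $L^\infty$. Szeg\H{o}'s inequality states that the multiplier
$p_s\mapsto|s|p_s$ has norm at most $L$ on $(\TC_L,\|\cdot\|_\infty)$; see
Ref.~\cite{zygmund} for both. The Fej\'er kernel $\Phi_L\in\TC_L$ has coefficients
$1-|s|/(L+1)$. It satisfies $\|\Phi_L\|_1=1$, $\Phi_L(0)=L+1$, and
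$0\le\Phi_L(\theta)\le\pi^2/((L+1)\theta^2)$ for $|\theta|\le\pi$.

\subsection{Complex parameters}

The map $\Lambda_z$ is a trigonometric polynomial of degree one in $z$. Since
$\Lambda_{\theta+iy}$ is $\Lambda_{iy}$ composed with a unitary channel, its diamond
norm is $\nu(y)$. Also $\nu(y)\ge1$, because $\Lambda_{iy}$ preserves the trace. The
diamond norm is submultiplicative, stable under adding ancillas, and equal to one on
channels~\cite{watrous}. Substituting $\Lambda_{\theta+iy}$ into an $n$-use sensor
therefore gives
\begin{equation}\label{eq:growth}
 |\RC(\theta+iy)|\le\nu(y)^n,\qquad \sum_j|P_j(\theta+iy)|\le\nu(y)^n,
\end{equation}
where the $P_j$ are the outcome probabilities of any final measurement with finitely
many outcomes.

\subsection{Operations on sensors}

Let $\CC_n$ be the set of responses of $n$-use sensors whose outcomes are allowed to
lie in the closed complex unit disk. The following properties will be used freely.
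\begin{itemize}
\item $\CC_n$ is convex and increases with $n$. It is closed under complex conjugation
and under multiplication by scalars of modulus at most one.
\item $\CC_n$ is translation invariant, since applying $e^{ixh/2}$ before a call turns
$\Lambda_\theta$ into $\Lambda_{\theta-x}$.
\item $\CC_m\cdot\CC_k\subseteq\CC_{m+k}$, by multiplying independent outcomes.
\item A real function in $\CC_n$ is the response of a sensor with outcomes $\pm1$.
Given the outcome $Y$, return $\pm1$ with probability $(1\pm\operatorname{Re}Y)/2$.
\end{itemize}

Let $\GC\subset\TC_1$ be the convex hull of the functions
\begin{equation}\label{eq:g}
 g(\theta)=\Tr\big[W(\Lambda_\theta\otimes\id)(|u\rangle\langle u'|)\big],
\end{equation}
where $u,u'$ are unit vectors on two copies of the input space and $W$ is unitary. The
set $\GC$ is compact and closed under multiplication by phases. The diamond norm is
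attained on such rank-one inputs~\cite{watrous}, so
\begin{equation}\label{eq:gmax}
 \max_{g\in\GC}|g(\theta+iy)|=\nu(y)\qquad\text{for all real $\theta,y$.}
\end{equation}

For each $g\in\GC$, one call simulates the qubit dephasing channel
$\Delta_{g(\theta)}$ that fixes the diagonal entries and multiplies
$|0\rangle\langle1|$ by $g(\theta)$. This is the reduction of Zhou and
Jiang~\cite{zhou}. For $g$ as in Eq.~\eqref{eq:g}, encode
$|0\rangle\mapsto|0\rangle|u\rangle$ and $|1\rangle\mapsto|1\rangle|u'\rangle$, call
$\Lambda_\theta$, apply $|0\rangle\langle0|\otimes W+|1\rangle\langle1|\otimes1$, and
keep only the first qubit. Convex combinations are obtained by a random choice.

After $k$ applications of $\Delta_g$ to $|+\rangle$, the Pauli expectations satisfy
$\langle X\rangle-i\langle Y\rangle=g^k$. Measuring $X$ or $Y$ with equal probability
shows that
\begin{equation}\label{eq:power}
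 g^k\in2\,\CC_k\qquad(g\in\GC,\ k\ge0).
\end{equation}

\subsection{Properties of the norm}

\begin{lemma}\label{l:psi}
The function $\psi$ is even and convex, and $\psi(0)=0$. There are $c_0,C_0>0$ such
that, for $y\ge0$,
\[
 \max\{\kappa y,\;c_0\min(y,y^2)\}\le\psi(y)\le\min\{y,\;\kappa y+C_0y^2\}.
\]
If $\kappa>0$, some $g_0\in\GC$ satisfies
$|g_0(\theta)-e^{-i\kappa\theta}|\le\theta^2$ for all real $\theta$.
\end{lemma}

\begin{proof}
Evenness follows from $\Lambda_{-iy}(X)=\Lambda_{iy}(X^\dagger)^\dagger$. Convexity
follows from Eq.~\eqref{eq:gmax} and the three-lines theorem. The bound $\psi(y)\le y$
follows from $\|e^{\pm yh/2}\|\le e^{y/2}$.

For the other upper bound we use, at imaginary parameter, the freedom in the
environment exploited in Refs.~\cite{fujiwara,escher,elusive}. For Hermitian $B$ on
$E$, put $V_y=e^{-yB/2}Ve^{yh/2}$. Then $\Lambda_{iy}(X)=\Tr_E[V_yXV_{-y}^\dagger]$, so
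\begin{equation}\label{eq:gauge}
 \nu(y)\le\|V_y\|\,\|V_{-y}\|,\qquad
 V_y^\dagger V_y=e^{yh/2}V^\dagger e^{-yB}Ve^{yh/2}=1+y(h-V^\dagger BV)+O(y^2).
\end{equation}
The optimal $B$ gives $\psi(y)\le\kappa y+C_0y^2$ for $y\le1$. For $y\ge1$ use
$\psi(y)\le y\le y^2$.

Since $\Lambda$ is not constant, some one-use sensor with outcomes $\pm1$ has a
nonconstant response. After a translation this response is
\begin{equation}\label{eq:ramsey}
 \alpha+\beta\sin\theta,\qquad\beta>0 .
\end{equation}
By Eq.~\eqref{eq:growth},
\[
 \nu(y)\ge\tfrac12|1+\alpha+i\beta\sinh y|+\tfrac12|1-\alpha+i\beta\sinh y|
 \ge\sqrt{1+\beta^2\sinh^2y}.
\]
This gives $\psi(y)\ge c_0\min(y,y^2)$.

Finally, let $\kappa>0$. We use the error-correcting code of Ref.~\cite{zhou}. By norm
duality there is a Hermitian operator $\Xi$ with $\|\Xi\|_1=2$, $\Tr[h\Xi]=2\kappa$, and
$\Tr[V^\dagger BV\Xi]=0$ for all $B$. Taking $B=1$ shows that $\Xi=\rho-\rho'$ for two
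states. These states have the same marginal on $E$ after $V$. If $u,u'$ purify them,
there is therefore a unitary $W$ on the output and the reference with $WVu=Vu'$. The
function in Eq.~\eqref{eq:g} is then
\[
 g_0(\theta)=\langle u'|e^{i\theta h/2}V^\dagger WVe^{-i\theta h/2}|u\rangle,
 \qquad g_0(0)=1,\qquad g_0'(0)=-\tfrac i2\Tr[h\Xi]=-i\kappa .
\]
Bernstein's inequality gives $\kappa\le1$ and $|g_0''|\le1$, so Taylor's theorem gives
$|g_0(\theta)-e^{-i\kappa\theta}|\le\theta^2$. Moreover,
$\psi(y)\ge\ln|g_0(iy)|=\kappa y+O(y^2)$ as $y\downarrow0$. By convexity,
$\psi(y)\ge\kappa y$ for all $y\ge0$.
\end{proof}

Substituting these bounds into Eq.~\eqref{eq:K} yields
\begin{equation}\label{eq:Kb}
 \max\big\{\kappa n,\;\min(c_0n,2\sqrt{c_0n\ell})\big\}\le K
 \le\min\big\{n,\;\kappa n+2\sqrt{C_0n\ell}\big\}.
\end{equation}
In particular, $K/\sqrt n\to\infty$ as $\min(n,\ell)\to\infty$.

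\begin{lemma}\label{l:tilt}
Let $y>0$ and let $v$ be a subgradient of $\psi$ at $y$. Then $|v|\le1$, and there is
$g\in\GC$ such that $\gamma(\theta)=g(\theta+iy)/\nu(y)$ satisfies
$|\gamma(\theta)|\le1$ and $|\gamma(\theta)-e^{-iv\theta}|\le\theta^2$ for all real
$\theta$.
\end{lemma}

\begin{proof}
Call $g\in\GC$ optimal at $y$ if $g(iy)=\nu(y)$. Optimal functions exist by
Eq.~\eqref{eq:gmax}, and they form a convex set. For such a $g$ we have
$|\gamma|\le1=\gamma(0)$. Hence $\gamma'(0)=-iv_g$ with $v_g$ real, and $v_g$ is affine
in $g$. Bernstein's inequality and Taylor's theorem give $|v_g|\le1$ and
$|\gamma(\theta)-e^{-iv_g\theta}|\le\theta^2$.

It remains to arrange $v_g=v$. The function $y'\mapsto\ln|g(iy')|$ lies below $\psi$,
touches it at $y$, and has derivative $v_g$ there. Thus $v_g$ is a subgradient at $y$.
Take functions optimal at points $y_j\downarrow y$. A subsequence converges in $\GC$
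to a function $g$ optimal at $y$, and $v_g$ is the right derivative of $\psi$ at $y$.
Points $y_j\uparrow y$ give the left derivative. Convex combinations of these two
functions give every subgradient.
\end{proof}

\section{Proof of Theorem~\ref{th:band}}\label{s:band}

\subsection{Approximation of the response}

Part (a) follows from Eq.~\eqref{eq:growth} and a classical estimate for functions
analytic in a strip~\cite{akhiezer}. We include a short proof of that estimate.

\begin{proof}[Proof of part \textup{(a)}]
Write $\RC=\sum_sr_se^{-is\theta}$ and $D=d+1$, and fix $y>0$. Define $\RC_+$, $\RC_-$
and $\RC_0$ by the respective coefficients
\[
 r_se^{sy-Dy}e^{-|s-D|y},\qquad r_se^{-sy-Dy}e^{-|s+D|y},\qquad
 r_se^{-2Dy}e^{-2|s|y}.
\]
In each case the last factor represents convolution with a possibly modulated Poisson
kernel, which has $L^1$ norm one. The function $\RC(\theta\pm iy)$ has coefficients
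$r_se^{\pm sy}$. Hence Eq.~\eqref{eq:growth} bounds each of the three functions by
$\nu(y)^ne^{-Dy}$.

For $|s|\ge D$, the coefficient of $\RC_++\RC_--\RC_0$ is exactly $r_s$. The real part
of $\RC-\RC_+-\RC_-+\RC_0$ therefore lies in $\TC_d$ and is within $3\nu(y)^ne^{-Dy}$
of $\RC$. A best approximation of degree $d$ satisfies this bound for all $y$ at once.
If $d=\lfloor K\rfloor$, then $D>K$, so $\nu(y)^ne^{-Dy}\le\delta$ for some $y$.
\end{proof}

We prove part (b) in three steps. A coarse estimate of $\theta$ realizes all
polynomials in a narrow band of frequencies. The extremal functions of
Lemma~\ref{l:tilt} realize single frequencies almost up to $K$. Products of the two
then cover the whole range.

\subsection{A coarse estimate of the parameter}

Put $\omega_m=m$ if $\kappa>0$, and $\omega_m=\sqrt m$ if $\kappa=0$.

\begin{lemma}\label{l:coarse}
There is a constant $C$ such that, for all large $m$, some procedure with at most $m$
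calls outputs an angle $x$ with the following properties. The law $\mu$ of
$\theta-x\in(-\pi,\pi]$ does not depend on $\theta$, and
$\mu([-C/\omega_m,C/\omega_m])\ge7/8$.
\end{lemma}

\begin{proof}
We use the usual two-stage method~\cite{gill}. Run the sensor~\eqref{eq:ramsey} and its
translate by $\pi/2$, each $\lfloor m/4\rfloor$ times. This estimates $\sin\theta$ and
$\cos\theta$ without bias and with variance $O(1/m)$. By Chebyshev's inequality we
obtain an angle $x_1$ such that $\tau=\theta-x_1$ obeys $|\tau|\le C_1/\sqrt m$ with
probability at least $31/32$. Here $C_1\ge1$ is a constant. If $\kappa=0$, this
accuracy is enough.

If $\kappa>0$, let $k=\lfloor m/(64C_1^2)\rfloor$. Prepare the state
$(k+1)^{-1/2}\sum_{j=0}^k|1^j0^{k-j}\rangle$, apply $\Delta_{g_0(\theta-x_1)}$ to each
qubit, and measure in the Fourier basis of the label $j$. With the unitary channel
$\Delta_{e^{-i\kappa\tau}}$ in place of $\Delta_{g_0(\tau)}$, the outcome
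$\phi\in\frac{2\pi}{k+1}\mathbb Z$ would have probability
$\Phi_k(\kappa\tau-\phi)/(k+1)$. It would thus be within $O(1/k)$ of $\kappa\tau$,
modulo $2\pi$, with probability at least $31/32$.

By Lemma~\ref{l:psi}, the two channels differ by at most $2\tau^2$ in diamond norm.
When $|\tau|\le C_1/\sqrt m$, the probability therefore changes by at most
$2k\tau^2\le1/32$. Take $\phi\in(-\pi,\pi]$ and output $x=x_1+\phi/\kappa$. For large
$m$ there is no wrap-around, so the error is $O(1/m)$ with probability at least
$29/32$.

In both cases the guarantee holds for every $\theta$. To make the law of the error
independent of $\theta$, draw a uniform angle $\xi$, run the procedure on
$\Lambda_{\theta-\xi}$, and add $\xi$ to the result.
\end{proof}

Fix $c=\min\{1,1/(4C)\}$. The next lemma lets us replace the error law $\mu$ by any
kernel of low degree, at the price of a constant factor.

\begin{lemma}\label{l:glue}
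Let $m$ be large, $L\le c\,\omega_m$, $q\in\TC_L$ and $G\in\CC_k$. For every continuous
periodic $f$ with $\|f\|_\infty\le1$,
\[
 f*(qG)\in2\|q\|_1\,\CC_{m+k}.
\]
In particular, if $1\le L\le c\,\omega_m/2$, then
\begin{equation}\label{eq:low}
 f\in6\|f\|_\infty\,\CC_m\qquad\text{for all }f\in\TC_L .
\end{equation}
\end{lemma}

\begin{proof}
For $p\in\TC_L$, Bernstein's inequality gives
$\|p-p(\cdot-\tau)\|_1\le L|\tau|\,\|p\|_1$. Lemma~\ref{l:coarse} then gives
$\|p-\mu*p\|_1\le(\frac14+\frac28)\|p\|_1$. By a Neumann series, there is
$\sigma\in\TC_L$ with $\mu*\sigma=q$ and $\|\sigma\|_1\le2\|q\|_1$. We may assume
$q\ne0$.

Obtain $x$ from Lemma~\ref{l:coarse}. Independently draw $\xi$ with density
$|\sigma|/\|\sigma\|_1$, and put $x'=x-\xi$. Run the sensor with response
$G(\theta-x')$, and multiply its outcome by $f(x')\sigma(\xi)/|\sigma(\xi)|$. Since
$\theta-x'=(\theta-x)+\xi$, the mean outcome is
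\[
 \frac1{\|\sigma\|_1}\iint f(\theta-\tau-\xi)\,G(\tau+\xi)\,\sigma(\xi)\,
 \frac{d\xi}{2\pi}\,\mu(d\tau)=\frac{\big(f*(qG)\big)(\theta)}{\|\sigma\|_1}.
\]
This proves the first claim. For Eq.~\eqref{eq:low}, take $G=1\in\CC_0$ and
$q=2\Phi_{2L-1}-\Phi_{L-1}$. This kernel has $\|q\|_1\le3$ and reproduces $\TC_L$.
\end{proof}

\subsection{Single frequencies}

Fix $\eps\in(0,1/4)$ and put $m=\lfloor\eps n/3\rfloor$. In the rest of
Section~\ref{s:band}, constants and $o(1)$ terms may also depend on $\eps$. The
argument below is modeled on exponential tilting in Cram\'er's theorem. Since Fourier
coefficients need not be positive, a Fej\'er average takes the place of the law of
large numbers.

\begin{lemma}\label{l:tone}
Uniformly over integers $|s|\le(1-\eps)^2K$,
\[
 e^{-is\theta}\in e^{(1-\eps+o(1))\ell}\,\CC_{n-m}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of the tilt.} We first find $y>0$ and a subgradient $v$ of $\psi$ at $y$
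such that
\begin{equation}\label{eq:yv}
 y\le\frac{\ell}{\eps K},\qquad nv\ge(1-\eps)K,\qquad n\big(vy-\psi(y)\big)\le\ell .
\end{equation}
Let $y$ minimize $(n\psi(y')+\ell)/y'$ over $0<y'\le\ell/(\eps K)$, and let $K'\ge K$
be the minimum. The convex function $n\psi(y')+\ell-K'y'$ is nonnegative on this
interval and vanishes at $y$. If $y$ is interior, then $v=K'/n$ is a subgradient and
satisfies Eq.~\eqref{eq:yv}. Otherwise $y=\ell/(\eps K)$, and we let $v$ be the left
derivative of $\psi$ at $y$. Then $nv\le K'$, which gives the third inequality.
Convexity gives $nv\ge n\psi(y)/y=K'-\eps K$, which gives the second. Take $g$ and
$\gamma$ from Lemma~\ref{l:tilt} for this $y$ and $v$.

\emph{A large coefficient near $s$.} By conjugation we may assume $s\ge0$. Let
$k=\lfloor s/v\rfloor$, so that $k\le(1-\eps)n$ and $|s-kv|\le1$. Let
$L_1=\lfloor c\sqrt m\rfloor$, and define
\[
 Q=\Phi_{L_1}\,g^k=\sum_jQ_je^{-ij\theta},\qquad
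 \Gamma(\theta)=e^{is\theta}\,\frac{Q(\theta+iy)}{Q(iy)}
 =e^{is\theta}\,\gamma(\theta)^k\,\frac{\Phi_{L_1}(\theta+iy)}{\Phi_{L_1}(iy)}.
\]
The coefficients of $\Phi_{L_1}$ are nonnegative and symmetric. Hence
$Q(iy)\ge(L_1+1)\nu(y)^k$, and the last fraction is a convex combination of the
functions $e^{-ij\theta}$ with $|j|\le L_1$. For large $n$, Lemma~\ref{l:tilt} now gives
\[
 |\Gamma(\theta)|\le1,\qquad
 |\Gamma(\theta)-1|\le k\theta^2+(L_1+1)|\theta|\le n\theta^2+\sqrt n\,|\theta| .
\]
Thus $|\Gamma-1|\le1/4$ for $|\theta|\le1/(5\sqrt n)$. Put $J=\lceil126\sqrt n\rceil$.
The mass of $\Phi_J$ outside this interval is at most $5\pi\sqrt n/(J+1)\le1/8$.
Therefore
\[
 \frac12\le\Big|\int\Gamma\,\Phi_J\,\frac{d\theta}{2\pi}\Big|
 \le\frac1{Q(iy)}\sum_{|j-s|\le J}|Q_j|\,e^{jy}.
\]
It follows that some $j$ with $|j-s|\le J$ satisfies
\[
 |Q_j|\ge\frac{L_1+1}{4J+2}\,\exp\big[-k(vy-\psi(y))-(J+1)y\big]
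 \ge e^{-(1-\eps+o(1))\ell}.
\]
In the last step, the prefactor is bounded below by a positive constant, and
Eq.~\eqref{eq:yv} gives $k(vy-\psi(y))\le(1-\eps)\ell$. It also gives
$(J+1)y=O(\ell\sqrt n/K)$, which is $o(\ell)$ by Eq.~\eqref{eq:Kb}.

Apply Lemma~\ref{l:glue} with $q=\Phi_{L_1}$, $f=e^{-ij\theta}$ and $G=g^k/2$, which is
allowed by Eq.~\eqref{eq:power}. We obtain $Q_je^{-ij\theta}\in4\,\CC_{m+k}$.

\emph{Moving from $j$ to $s$.} Choose an integer $r$, independent of $n$ and $\delta$,
such that $r\big\lfloor\frac c2\sqrt{\lfloor m/r\rfloor}\big\rfloor\ge J$ for all large
$n$. This is possible because the left side is asymptotic to
$\frac c2\sqrt{r\eps n/3}$. Write $s-j$ as a sum of $r$ integers of modulus at most
$\frac c2\sqrt{\lfloor m/r\rfloor}$. Apply Eq.~\eqref{eq:low} to each of these
frequencies with $\lfloor m/r\rfloor$ calls, and multiply. This gives
$e^{-i(s-j)\theta}\in6^r\CC_m$. Hence
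\[
 e^{-is\theta}\in4\cdot6^r\,|Q_j|^{-1}\,\CC_{k+2m}.
\]
Since $k+2m\le n-m$, the lemma follows.
\end{proof}

\subsection{Arbitrary polynomials}

\begin{proof}[Proof of part \textup{(b)}]
Let $d=\lfloor(1-2\eps)K\rfloor$ and $L=\lfloor c\,\omega_m/2\rfloor$. For
$j\in\mathbb Z$, let $p^{(j)}$ have coefficients $p_s\max\{0,1-|s-jL|/L\}$. These
weights sum to one, so $p=\sum_jp^{(j)}$. Each $p^{(j)}$ is the convolution of $p$ with
a modulated Fej\'er kernel, so $\|p^{(j)}\|_\infty\le\|p\|_\infty$. At most $2d/L+3$ of
the terms are nonzero, and this number is $O(\sqrt\ell)$ by Eq.~\eqref{eq:Kb}.

Let $s_j$ be the integer in $[-d,d]$ nearest to $jL$. Then
$p^{(j)}=e^{-is_j\theta}f_j$, where $f_j\in\TC_L$ and $\|f_j\|_\infty\le\|p\|_\infty$.
Lemma~\ref{l:tone} applies to the first factor because $d\le(1-\eps)^2K$.
Equation~\eqref{eq:low} applies to the second. Multiplying, and summing by convexity,
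we find
\[
 p\in O(\sqrt\ell)\,e^{(1-\eps+o(1))\ell}\,\|p\|_\infty\,\CC_n .
\]
If $\|p\|_\infty\le e^{-(1-\eps/2)\ell}$, the scalar is at most one once $n$ and $\ell$
are large. Thus $p\in\CC_n$. As $p$ is real, it is realized with outcomes $\pm1$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{s:upper}

Write $\varphi_k(\theta)=\varphi(\theta-\theta_k)$.

\begin{lemma}\label{l:kernel}
The function $\varphi$ has degree $d+2b<M$, and $\varphi_k(\theta_j)$ is one for $j=k$
and zero otherwise. Every $p\in\TC_d$ equals $\sum_kp(\theta_k)\varphi_k$. For all
$\theta$,
\[
 \sum_k\varphi_k(\theta)^2\le1,\qquad\sum_k|\varphi_k(\theta)|\le\sqrt{\frac M{2b+1}} .
\]
The last bound is at most $1/\eps$ if $b\ge\eps d$ and $\eps\le1/2$.
\end{lemma}

\begin{proof}
With $D_j=\sum_{|s|\le j}e^{-is\theta}$ we have $\varphi=D_{d+b}D_b/(M(2b+1))$. This
gives the degree and the values at the nodes. The coefficients of $\varphi$ equal
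$1/M$ for $|s|\le d$ and vanish for $|s|\ge M-d$. Summing over the nodes therefore gives
$\sum_ke^{-is\theta_k}\varphi_k(\theta)=e^{-is\theta}$ for $|s|\le d$.

If $2j<M$, discrete orthogonality gives $\sum_kD_j(\theta-\theta_k)^2=M(2j+1)$. The
first inequality follows from this identity and $|D_b|\le2b+1$. The second follows from
the identity and the Cauchy--Schwarz inequality. Finally, $b\ge\eps d$ gives
$M/(2b+1)\le1+1/\eps\le1/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Theorem~\ref{th:band}(a), $\RC$ is within $\eps^2\delta/2$ of $\TC_d$.
Lemma~\ref{l:kernel} then bounds the bias:
\begin{equation}\label{eq:bias}
 \Big\|\RC-\sum_k\RC(\theta_k)\varphi_k\Big\|_\infty
 \le\Big(1+\frac1\eps\Big)\frac{\eps^2\delta}2\le\eps\delta .
\end{equation}
For $d=n$ and $b=0$ the bias is zero.

The remaining error is $U=\sum_k(\overline{\RC}(\theta_k)-\RC(\theta_k))\varphi_k$. At
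fixed $\theta$ it is a sum of $MN$ independent centered variables. Their squared ranges
add up to at most $4\sum_k\varphi_k(\theta)^2/N\le4/N$. Hoeffding's inequality gives
$\Pr[|U(\theta)|\ge t]\le2e^{-Nt^2/2}$.

Take a uniform grid of $\lceil\pi M/\eps\rceil\le4M/\eps$ points. Every angle is within
$\eps/M$ of the grid. By Bernstein's inequality, the maximum of $|U|$ on the grid is at
least $(1-\eps)\|U\|_\infty$. A union bound gives
\[
 \Pr\big[\|U\|_\infty>(1-\eps)\delta\big]
 \le\frac{8M}\eps\,e^{-N(1-\eps)^4\delta^2/2}\le a .
\]
Together with Eq.~\eqref{eq:bias}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{s:main}

\subsection{Upper bounds}

Equation~\eqref{eq:K} implies
$K(n,\eps^2\delta/6)\le(1+\ln(6/\eps^2)/\ell)K=(1+o(1))K$. Apply
Theorem~\ref{th:upper} with fixed $\eps$ and $a=1/3$. Since $K\to\infty$, we may take
\[
 M\le(2+2\eps+o(1))K,\qquad N\le\frac{(2+o(1))\ln K}{(1-\eps)^4\delta^2}.
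\]
Then $T^*\le MN$, and $M^*\le M$ by Eq.~\eqref{eq:bias}. As $\eps$ is arbitrary, both
upper bounds in Eq.~\eqref{eq:main} follow.

\subsection{A hard family and the number of parameter values}

Fix $\eps\in(0,1/4)$. From now on use the kernel~\eqref{eq:est} with
$d=\lfloor(1-4\eps)K\rfloor$ and $b=\lceil\eps d\rceil$. For large $K$ we have
$M\ge2(1-4\eps)K$ and $d+2b\le(1-2\eps)K$. Put $A=12/\eps$ and
\begin{equation}\label{eq:family}
 \RC_t=\sum_{k=1}^Mt_k\varphi_k,\qquad t\in[-A\delta,A\delta]^M .
\end{equation}
By Lemma~\ref{l:kernel}, $\RC_t(\theta_k)=t_k$ and
$\|\RC_t\|_\infty\le\lambda:=12\delta/\eps^2$. For small $\delta$ we have
$\lambda\le\delta^{1-\eps/2}$. By Theorem~\ref{th:band}(b), every $\RC_t$ is then the
response of an $n$-use sensor with outcomes $\pm1$.

Suppose that a deterministic rule requests fewer than $M$ exact values when $\RC=0$.
Some $t\ne0$ makes $\RC_t$ vanish at all the requested points, and we scale it so that
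$\max_k|t_k|=2\delta$. The rule returns the same function for $\RC_t$ and $-\RC_t$,
which are at least $4\delta$ apart. It must fail on one of them. Hence
$M^*\ge M\ge2(1-4\eps)K$, as required.

\subsection{The number of shots}

Product priors on many bumps are the classical route to sharp constants in the uniform
norm~\cite{korostelev}. Here the bumps overlap and the design is adaptive, so the
posterior is not a product. We control it one coordinate at a time.

\begin{lemma}\label{l:post}
Let $f$ be a probability density that is positive and satisfies $(\ln f)''\ge-I$ on
$[z-2\delta,z+2\delta]$, where $I\ge0$. For $\eps\in(0,1]$, put
$H=\exp[I(2+\eps)^2\delta^2/8]$. Then $\int_{z-\delta}^{z+\delta}f\le1-\eps/(3H)$.
\end{lemma}

\begin{proof}
Let $x_-\in[z-(1+\eps)\delta,z-\delta]$ and $x_+=x_-+(2+\eps)\delta$. The function
$\ln f(x)+I(x-x_-)(x-x_+)/2$ is convex on $[x_-,x_+]$. Hence
$f(x)\le H\,(f(x_-)+f(x_+))$ whenever $|x-z|\le\delta$. Let
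$w=\int_{z-\delta}^{z+\delta}f$. Integrating over $x$ and $x_-$ gives
$\eps\delta\,w\le2\delta H(1-w)$. Thus $1-w\ge\eps/(2H+\eps)\ge\eps/(3H)$.
\end{proof}

Draw $t$ uniformly from the cube in Eq.~\eqref{eq:family}, and run any protocol with at
most $T$ shots. Its \emph{record} consists of its random seed, its parameter values
$x_i$ and the outcomes $Y_i=\pm1$. The record determines the estimates
$\hat t_k=\widetilde{\RC}(\theta_k)$. The rule for choosing $x_i$ does not involve $t$.
The posterior density of $t$ on the cube is therefore proportional to
$\mathcal L(t)=\prod_i(1+Y_i\RC_t(x_i))$, and
\[
 -\partial_{t_k}^2\ln\mathcal L=\sum_i\frac{\varphi_k(x_i)^2}{(1+Y_i\RC_t(x_i))^2}
 \le I_k:=\frac{\sum_i\varphi_k(x_i)^2}{(1-\lambda)^2}.
\]
Lemma~\ref{l:kernel} gives $\sum_kI_k\le T/(1-\lambda)^2$ for every record. Hence at
least $\eps M$ indices satisfy
\[
 I_k\le I:=\frac{T}{(1-\eps)(1-\lambda)^2M}.
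\]
Let $S$ be the set of those indices for which also $|\hat t_k|\le(A-2)\delta$. The set
$S$ is a function of the record.

Under the prior, the number of $k$ with $|t_k|>(A-3)\delta$ is binomial with mean
$\eps M/4$. By Hoeffding's inequality, it exceeds $\eps M/2$ with probability at most
$e^{-\eps^2M/8}$. Outside this event, success implies $|S|\ge\eps M/2$, because success
requires $|t_k-\hat t_k|\le\delta$ for all $k$.

Now fix a record and an index $k\in S$. Conditionally on all other coordinates, the
density of $t_k$ satisfies the hypothesis of Lemma~\ref{l:post} with $z=\hat t_k$. The
event $|t_k-\hat t_k|\le\delta$ thus has conditional probability at most $1-\eps/(3H)$,
whatever the other coordinates are. Applying this to each $k\in S$ in turn bounds the
posterior probability of success by $(1-\eps/(3H))^{|S|}$. Altogether,
\begin{equation}\label{eq:succ}
 \Pr[\text{success}]\le e^{-\eps^2M/8}+e^{-\eps^2M/(6H)} .
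\end{equation}

Suppose that $T\le(4-\zeta)K\ln K/\delta^2$. Then
\[
 \ln H\le\frac{(1-\zeta/4)(1+\eps/2)^2}{(1-\eps)(1-4\eps)(1-\lambda)^2}\,\ln K
 \le(1-\zeta/8)\ln K,
\]
provided that $\eps$ is small in terms of $\zeta$ and that $\delta$ is small. Hence
$M/H\to\infty$, and the right side of Eq.~\eqref{eq:succ} tends to zero. The worst-case
success probability is at most this average. This proves the lower bound on $T^*$ and
the statement about $(4-\zeta)K\ln K/\delta^2$ shots.

\subsection{Probes without ancillas}

The upper bounds with $K=n$ apply to the narrower class. For the lower bounds it
suffices to realize the family~\eqref{eq:family}, with $K=n$, inside that class.

Write $|j\rangle=|1^j0^{n-j}\rangle$ and $|e_x\rangle=\sum_{j=0}^ne^{ijx}|j\rangle$. Up
to a global phase, the rotation $e^{-i\theta\sum_jZ_j/2}$ sends the probe
$|e_0\rangle/\sqrt{n+1}$ to $|e_\theta\rangle/\sqrt{n+1}$. For real $f$ with
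$\|f\|_\infty\le1$, the operator
$O_f=\int f(x)|e_x\rangle\langle e_x|\,dx/2\pi$ has norm at most one. Its expectation
in the rotated probe is $(f*\Phi_n)(\theta)$. Let the channel before the measurement
perform the POVM $(1\pm O_f)/2$ and store the result in one qubit. Measuring $Z$ on
that qubit gives outcomes $\pm1$ with mean $f*\Phi_n$.

Convolution with $\Phi_n$ multiplies the $s$-th coefficient by $1-|s|/(n+1)$. By
Szeg\H{o}'s inequality and a Neumann series, it is invertible on polynomials of degree
at most $(1-2\eps)n$, and its inverse has norm at most $1/(2\eps)$ in $L^\infty$. Every
real polynomial of that degree with uniform norm at most $2\eps$ is therefore a
response. For small $\delta$ this includes every $\RC_t$, which completes the proof of
Theorem~\ref{th:main}.\qed

\section{Proof of Corollary~\ref{cor}}\label{s:cor}

\begin{proof}
For $\kappa>0$ the claim follows from Eq.~\eqref{eq:Kb}. For $\kappa=0$ we first show
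that
\begin{equation}\label{eq:quad}
 \lim_{y\to0}\psi(y)/y^2=F/2 .
\end{equation}
Let $B$ attain the minimum that defines $F$. Since $V^\dagger BV=h$, we have
$V^\dagger B^2V-h^2=(BV-Vh)^\dagger(BV-Vh)$. Expanding Eq.~\eqref{eq:gauge} one order
further gives
\[
 V_y^\dagger V_y=1+\tfrac12y^2\,(V^\dagger B^2V-h^2)+O(|y|^3).
\]
Hence $\psi(y)\le Fy^2/2+O(|y|^3)$.

Conversely, fix $k$ and a probe that attains $F_k$ at $\theta=0$. Measure in an
eigenbasis of its symmetric logarithmic derivative. The outcome probabilities then obey
$\sum_{j:P_j(0)>0}P_j'(0)^2/P_j(0)=F_k$. If $P_j(0)>0$, then as $y\to0$,
\[
 |P_j(iy)|=\operatorname{Re}P_j(iy)+\frac{y^2P_j'(0)^2}{2P_j(0)}+o(y^2).
\]
For the other outcomes use $|P_j(iy)|\ge\operatorname{Re}P_j(iy)$. Since
$\sum_jP_j(iy)=1$, Eq.~\eqref{eq:growth} gives $\nu(y)^k\ge1+F_ky^2/2+o(y^2)$. Thus
$\liminf_{y\to0}\psi(y)/y^2\ge F_k/(2k)$. The right side tends to $F/2$ by
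Ref.~\cite[Theorem 2]{zhou}. This proves Eq.~\eqref{eq:quad}, and $F>0$ by
Lemma~\ref{l:psi}.

The choice $y=\sqrt{2\ell/(Fn)}\to0$ in Eq.~\eqref{eq:K} now gives
$K\le(1+o(1))\sqrt{2Fn\ell}$. For the reverse inequality, fix $F'\in(0,F)$ and choose
$y_0>0$ with $\psi(y)\ge F'y^2/2$ on $[0,y_0]$. For $y\le y_0$, the quotient in
Eq.~\eqref{eq:K} is at least $\sqrt{2F'n\ell}$. For $y\ge y_0$, convexity shows that it
is at least $n\psi(y_0)/y_0$, which is eventually larger because $\ell=o(n)$. Hence
$K\sim\sqrt{2Fn\ell}$. The formulas for $M^*$ and $T^*$ follow from
Theorem~\ref{th:main}.
\end{proof}

\section{Dephasing noise}\label{s:deph}

For dephasing, $\Lambda_{iy}$ is entrywise multiplication by the matrix
$\Upsilon=\left(\begin{smallmatrix}1&\eta e^y\\ \eta e^{-y}&1\end{smallmatrix}\right)$.
Write a unit input vector as $\sum_ju_j|j\rangle|\chi_j\rangle$, with $u_j\ge0$ and unit
vectors $\chi_j$. Then $\nu(y)$ is the largest trace norm of
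$X=(u_j\Upsilon_{jk}u'_k)_{j,k}$ over nonnegative unit vectors $u,u'\in\mathbb R^2$. Put
$x=u_0u'_1$ and $x'=u_1u'_0$. For this $2\times2$ matrix,
\[
 \|X\|_1^2=\Tr[X^\dagger X]+2|\det X|=1-(x-x')^2+\eta^2(e^yx-e^{-y}x')^2 .
\]
The Cauchy--Schwarz inequality gives $x+x'\le1$, and every nonnegative pair with
$x+x'=1$ occurs. The nonconstant part of the expression is homogeneous and is
nonnegative at $x=x'$. We may therefore take $x+x'=1$. With $w=x-x'$,
\[
 \nu(y)^2=\max_{|w|\le1}\big[1-w^2+\eta^2(\sinh y+w\cosh y)^2\big].
\]
Let $y\ge0$. If $\eta^2(1+e^{2y})\le2$, the maximum is attained at
$w=\eta^2\sinh y\cosh y/(1-\eta^2\cosh^2y)$. Otherwise it is attained at $w=1$.
Substitution gives Eq.~\eqref{eq:deph}.

\end{document}
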